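# Bandit Swap Regret without a Bound on the Number of Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Liu and Pan model congestion control as an unknown game with bandit feedback. They prove that a flow with $C_n$ actions can keep its swap regret at $O(C_n\sqrt{T\log(C_n/\delta)})$ with probability $1-\delta$. We remove the number of actions from this theorem. Given any prior $P_0$ on finitely or countably many actions, our algorithm replaces $C_n$ by the reciprocal prior mass of the least likely action to which the competitor swaps, and replaces $\log C_n$ by the entropy of $P_0$. As before, the bound is on realized regret and holds with high probability against adaptive opponents. For example, one algorithm on the windows $1,2,\dots$ has regret $O(m\log^3(em)\sqrt{T\log(e/\delta)})$ against all swaps into the first $m$ windows, for every $m$ at once. We prove that finite entropy is necessary. The bound is optimal up to a constant factor when the largest prior mass is bounded away from zero and one, and in that case swap regret costs no more than external regret. We also remove the need to know the horizon and the scale of the utilities. This gives convergence to correlated equilibria for continuous sending rates with unknown capacity and unknown smoothness.**

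## I. Introduction

A flow that chooses its congestion window sees only the outcome of its own choice, and that outcome depends on flows it cannot observe. Following questions of Karp et al. [1], Huang, Liu and Pan [2] treat this situation as a repeated general-sum game with bandit feedback. Their main theorem states that, for $T\ge C_n^2$, the LUC algorithm has realized swap regret

$$O\big(C_n\sqrt{T\log(C_n/\delta)}\big) \tag{1}$$

with probability at least $1-\delta$. It follows that joint play approaches the set of correlated equilibria.

In (1), $C_n$ counts every window that the flow is configured to use. A particular path may support only the first $m\ll C_n$ of them, and the flow does not know $m$. If the action set is too small, it excludes good windows. If it is too large, the bound grows linearly with the excess. Can one algorithm achieve (1), with $m$ in place of $C_n$, for all $m$ simultaneously?

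For external regret, such adaptation is impossible: regret $\tilde O(\sqrt T)$ against the first action rules out $\tilde O(\sqrt{mT})$ against the first $m$ [3]. We show that for (1) it is possible, up to logarithmic factors. Our contributions are as follows.

- We give an algorithm, Tolled LUC (TLUC), whose regret against every swap function $F$ is, with probability $1-\delta$, at most
$$\frac{22\sqrt{T\,\big(1+H(P_0)+\max_wP_0(w)\ln(1/\delta)\big)}}{\min_wP_0(F(w))},$$
where $H$ is Shannon entropy (Theorem 1). The uniform prior recovers (1) with better dependence on $\delta$. Other priors give bounds that do not depend on $C_n$, which may be infinite.
- We prove a lower bound for arbitrary action-dependent regret budgets (Theorem 2). It shows that a guarantee of this form exists exactly when the entropy is finite, and that the term in $\delta$ is optimal.
- We remove the knowledge of the horizon and of the utility range (Theorem 3), and derive equilibrium rates for unbounded and continuous action sets (Theorem 4).

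For the uniform prior and constant $\delta$, our bound has the same order as (1). We make no claim about the optimal rate in that case.

Sec. II discusses earlier work, and Sec. III gives the model. Sec. IV presents the algorithm, and Sec. V the results. Sec. VI concludes. The Appendix contains the full proofs of Theorems 1–3.

## II. Related Works

**Swap Regret with Bandit Feedback:** Blum and Mansour [4] introduced the reduction that assigns one learner to each action and plays a stationary distribution. Ito [5] obtained $O(C_n\sqrt T)$ expected regret against each fixed swap function. High-probability bounds of order $\tilde O(C_n\sqrt T)$ appear in [2], [6], [7]. All of these grow linearly with the total number of actions. The reductions of [8], [9], and the combinatorial bandit algorithm of [10], handle very large action sets, but their average regret decays only logarithmically in $T$.

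**Non-uniform Guarantees:** With full information, bounds that adapt to the swap function are given in [11], [12], and correlated equilibria of games with compact action sets are learned in [13]. With bandit feedback, the closest work is Lattimore's [3], which concerns external regret. It characterizes the achievable action-dependent budgets for stochastic bandits and also treats adversarial bandits with a favored action. Adaptation to unknown smoothness likewise has a polynomial cost for external regret [14], [15]. We know of no earlier $\sqrt T$ bandit swap-regret bound for infinitely many unstructured actions.

**Techniques:** We use the reduction of [4], the implicit-exploration estimator analyzed by Neu [16], and the multi-scale exponential weights of Bubeck et al. [17]. Handicapping unfavored actions appears in [3], and adding a correction to the losses to move a second-order term onto the competitor appears in [18]. Our new step is to choose learning rates of product form, so that one common correction pays for the estimation error of all the learners in the reduction.

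Our lower bound borrows from Bacchiocchi, Cesari and Colomboni [19] the idea of hidden good actions that an adaptive adversary switches off. They use it for uniform budgets. We switch actions off according to a likelihood ratio, which lets one instance handle budgets of all sizes.

## III. Model and Problem Formulation

### A. Unknown Games with Arbitrary Action Sets

There are $N$ flows. Flow $n$ has an action set $W_n$, possibly infinite, and a utility $u_n(w_n;\mathbb W_{-n})$. In each round the flows act simultaneously, and each observes only its own utility. Utilities lie in $[0,1]$ until Sec. V-C.

Fix a flow and drop the index $n$. Let $w^t$ be its action in round $t$, and write $u^t(w)=u_n(w;\mathbb W^t_{-n})$. We allow $u^t$ to be chosen by any *adaptive adversary*: it may depend on the past and on outside randomness, but not on the flow's random draw in round $t$. We write $\mathbf E_t$ for expectation given the past and $u^t$.

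The flow has a prior $P_0$ with finite or countable support in $W$. Put

$$\pi_w=P_0(w),\qquad \pi_*=\max_w\pi_w,\qquad h_w=\ln(e/\pi_w),\qquad h=\sum_w\pi_wh_w=1+H(P_0),$$

and let $w_*$ be an action of mass $\pi_*$.

### B. Problem Formulation

For a swap function $F:W\to W$, define

$$R(T,F)=\sum_{t=1}^T\big(u^t(F(w^t))-u^t(w^t)\big),\qquad \pi_F=\inf_{w\in W}\pi_{F(w)}.$$

Swap regret is $\sup_FR(T,F)$. External regret uses only the constant maps $F_b\equiv b$. We seek bounds proportional to $1/\pi_F$ that hold for all $F$ on one event. They are void when $\pi_F=0$. Only the range of $F$ enters $\pi_F$, so $F$ may respond differently to each of infinitely many played actions.

**Definition 1.** *A distribution over action profiles is an $\epsilon$-correlated equilibrium if no flow $n$ gains more than $\epsilon$ in expectation by applying a map $F:W_n\to W_n$ to its action.*

This implies the pairwise condition used in [2].

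## IV. The TLUC Algorithm

As in LUC, each action $w$ owns a distribution $(q^t_{w,v})_v$ over replacement actions. These are the rows of a stochastic matrix, and the flow samples from its stationary distribution $p^t$.

Giving each row a prior is not enough. Each row would then pay regret of order at least the square root of its own usage, and the sum would grow with the number of rows. We therefore let the rows of unlikely actions learn faster, so that their start-up costs are summable. Faster learning increases estimation error, and we pay for it with a *toll* on unlikely actions. The competitor pays the toll only on the range of $F$.

For a parameter $\eta>0$, define

$$A=\{w:\pi_w\ge5\eta\},\qquad \tau_w=\frac{\eta}{\pi_w},\qquad \rho_v=\frac{\pi_v}{2}\Big(1+\frac{h_v}{h}\Big),\qquad \eta_{w,v}=\tau_w\rho_v. \tag{2}$$

The set $A$ is finite, and $\tau_w\le1/5$ on $A$. The weights $\rho_v$ form a probability distribution on the support of $P_0$. They increase with $\pi_v$ and satisfy

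$$\frac1{\rho_v}\le\frac2{\pi_v},\qquad \frac{h_v}{\rho_v}\le\frac{2h}{\pi_v}. \tag{3}$$

Write $\ell^t_v=1-u^t(v)$. For $v\in A$, set

$$\bar\tau^t=\sum_{w\in A}p^t_w\tau_w,\qquad \gamma^t_v=\rho_v\bar\tau^t,\qquad \hat\ell^t_v=\frac{\mathbf 1[w^t=v]\,\ell^t_v}{p^t_v+\gamma^t_v},\qquad g^t_v=\hat\ell^t_v+5\tau_v. \tag{4}$$

Thus $g^t_v$ is an estimated loss plus the toll. Row $w$ is updated by

$$q^{t+1}_{w,v}=q^t_{w,v}\exp\big(-\eta_{w,v}(p^t_wg^t_v-\mu^t_w)\big), \tag{5}$$

where $\mu^t_w$ is the unique number that makes the row sum to one.

**Algorithm 1: TLUC$(P_0,\eta)$**

1. If $A$ is empty, always play $w_*$.
2. Otherwise, for each $w\in A$, set $q^1_{w,v}=\pi_v^2$ for $v\in A\setminus\{w_*\}$, and put the remaining mass on $w_*$.
3. For $t=1,2,\dots$:
   - Find the distribution $p^t$ on $A$ with $p^t_v=\sum_wp^t_wq^t_{w,v}$ for all $v$.
   - Play $w^t\sim p^t$ and observe $u^t(w^t)$.
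   - Compute (4), and update every row by (5).

All matrix entries stay positive, so $p^t$ is unique and positive.

## V. Analytical Results

### A. Regret Bound

**Theorem 1.** *Let $P_0$ have finite entropy, let $\eta>0$ and $\delta\in(0,1)$, and put $\Gamma=h+\pi_*\ln(1/\delta)$. Against any adaptive adversary, with probability at least $1-\delta$, TLUC satisfies*

$$R(s,F)+\eta\sum_{t=1}^s\mathbf E_t\Big[\frac1{\pi_{w^t}}\Big]\le\frac1{\pi_F}\Big(\frac{16\Gamma}{\eta}+6\eta T\Big) \tag{6}$$

*for all $s\le T$ and all $F:W\to W$. In particular, $\eta=\sqrt{\Gamma/T}$ gives*

$$R(T,F)\le\frac{22\sqrt{\Gamma T}}{\pi_F}\qquad\text{for all }F.$$

*Proof Sketch.* The start-up cost of row $w$ is $O(h\pi_w/(\eta\pi_F))$, which is summable over $w$. The second-order terms and the estimation bias of all rows together are at most $4\sum_t\bar\tau^t$, apart from deviation terms. The flow's own tolls total $5\sum_t\bar\tau^t$ and cancel them, while the competitor's tolls total at most $5\eta T/\pi_F$. One product supermartingale controls the deviations for all $F$. See Appendix A. □

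Three priors show how Theorem 1 strengthens (1).

*Uniform prior.* On $C_n$ actions, the swap regret is at most
$$22\sqrt{C_nT\big(C_n\ln(eC_n)+\ln(1/\delta)\big)}.$$
The confidence term is smaller than in (1) by a factor of order $\sqrt{C_n}$.

*Mixed prior.* Let $P_0$ be the average of the uniform distribution and any distribution $P'$, for example one fitted to traces. Then
$$R(T,F)=O\Big(\min\Big\{C_n,\ \max_w\frac1{P'(F(w))}\Big\}\sqrt{T\ln(eC_n/\delta)}\Big).$$
A wrong $P'$ loses only a constant factor relative to (1), and a good one gains up to a factor of order $C_n$.

*Unbounded windows.* On $W=\{1,2,\dots\}$, the prior
$$\pi_w\propto\frac1{w\ln^3(ew)} \tag{7}$$
has finite entropy. For all $m$ and all $F$ with values in $\{1,\dots,m\}$, it gives
$$R(T,F)=O\big(m\ln^3(em)\sqrt{T\ln(e/\delta)}\big).$$

The second term in (6) also limits the load that the flow offers. Suppose that no window above $m$ ever earns more than window $m$. Then $F(w)=\min\{w,m\}$ has $R(T,F)\ge0$. Under (7) we have $w\le m+m\pi_m/\pi_w$, so (6) with $\eta=\sqrt{\Gamma/T}$ gives $\frac1T\sum_t\mathbf E_t[w^t]\le23m$.

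### B. Optimality

Label the actions $1,2,\dots$; there may be finitely many.

**Theorem 2.** *Let $\delta\le10^{-8}$ and $\ln(1/\delta)\le B_1\le B_2\le\cdots$. Suppose that, against every adaptive adversary, an algorithm satisfies $R(T,F_b)\le B_b$ for all $b$ with probability at least $1-\delta$. Then*

$$\sum_{b\ge2:\ B_b\le10^{-5}T}\frac{\ln(b/\delta)}{B_b}\le\frac{10^6B_1}{T}. \tag{8}$$

*Proof Sketch.* Action $b$ is usually worse than action 1 by a gap of order $B_b/T$, and occasionally better by that gap. Ruling out the second possibility with enough confidence costs order $T\ln(b/\delta)/B_b$ relative to action 1. If (8) fails, many actions remain undecided, and one of them is good with probability well above $\delta$. See Appendix B. □

Let $a^{\rm swa}$ be the infimum of all $a$ with the following property: for every sufficiently large $T$, some algorithm guarantees $R(T,F)\le a\sqrt T/\pi_F$ for all $F$, with probability $1-\delta$, against every adaptive adversary. Define $a^{\rm ext}$ in the same way using only constant maps.

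**Corollary 1.** *There is an absolute constant $c>0$ such that, for $\delta\le10^{-8}$ and every prior with $\pi_*\le0.9$,*

$$c\sqrt{\pi_*h+\pi_*\ln(1/\delta)}\ \le\ a^{\rm ext}\ \le\ a^{\rm swa}\ \le\ 22\sqrt{h+\pi_*\ln(1/\delta)}.$$

*In particular, each of $a^{\rm ext}$ and $a^{\rm swa}$ is finite if and only if $H(P_0)$ is finite.*

*Proof.* The upper bound is Theorem 1. For the lower bound, order the support by decreasing mass, apply Theorem 2 with $B_b=a\sqrt T/\pi_b$, and let $T\to\infty$. This gives
$$a^2\ge10^{-6}\pi_*\sum_{b\ge2}\pi_b\ln(b/\delta).$$
Gibbs' inequality against the distribution $1/(b(b+1))$ gives $H(P_0)\le\ln2+2\sum_b\pi_b\ln b$. Hence the sum above is at least
$$\tfrac12(H(P_0)-\ln2)+\tfrac1{10}\ln(1/\delta)\ge\tfrac1{20}\big(h+\ln(1/\delta)\big).\qquad\square$$

Thus $a^{\rm swa}/a^{\rm ext}=O(\pi_*^{-1/2})$, however many actions there are. For priors such as (7), Theorem 1 is optimal up to an absolute constant, even among algorithms that control only external regret.

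The corollary also locates the threshold for unbounded windows. For fixed small $\delta$, regret $O(m\ln^{\theta}(em)\sqrt T)$ for all $m$ simultaneously is achievable for every $\theta>2$, and is not achievable for $\theta=2$.

### C. Unknown Horizon and Utility Scale

A flow that does not know the capacity may be unable to normalize its throughput. Suppose now that utilities lie in $[0,\sigma]$ for an unknown constant $\sigma$.

*Adaptive TLUC* runs in epochs $k=0,1,\dots$ of length $T_k=2^k$, with
$$\delta_k=\frac{\delta}{(k+2)^2},\qquad \Gamma_k=h+\ln\frac1{\delta_k},\qquad \eta=\min\Big\{1,\sqrt{\Gamma_k/T_k}\Big\}.$$
Within an epoch, let $G$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, that is at least every utility observed so far in the epoch. Set $G=0$ until a positive utility is observed. Each round proceeds as follows.

- With probability $\eta$, the flow *probes*. It draws $v\sim\rho$, and plays $v$ if $v\in A$ and $w_*$ otherwise.
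- Otherwise, it takes one step of TLUC$(P_0,\eta)$ with utilities $\min\{u^t,G\}/G$. If $G=0$, it plays $w_*$.

TLUC is restarted at each new epoch and whenever $G$ changes.

**Theorem 3.** *Let $P_0$ have finite entropy. With probability at least $1-\delta$, adaptive TLUC satisfies, for all $T$ and all $F$,*

$$R(T,F)\le\frac{c'\sigma}{\pi_F}\sqrt{T\Big(h+\ln\frac{\ln(eT)}{\delta}\Big)},$$

*where $c'$ is an absolute constant.*

The proof is in Appendix C.

### D. Convergence to Correlated Equilibria

Call a finite set $U\subseteq W_n$ an *$\epsilon$-menu* if every $w\in W_n$ has a replacement $v\in U$ with $u_n(v;\mathbb W_{-n})\ge u_n(w;\mathbb W_{-n})-\epsilon$ for all $\mathbb W_{-n}$. The flows need not know any menu.

**Theorem 4.** *Suppose each flow $n$ runs adaptive TLUC with a finite-entropy prior $P_{0,n}$. With probability at least $1-N\delta$, for every $T$, the empirical distribution of play is an $\epsilon_T$-correlated equilibrium, where*

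$$\epsilon_T=\max_n\ \inf_{\epsilon,\,U}\left\{\epsilon+\frac{c'\sigma}{\min_{v\in U}P_{0,n}(v)}\sqrt{\frac{1+H(P_{0,n})+\ln(\ln(eT)/\delta)}{T}}\right\},$$

*and the infimum is over $\epsilon\ge0$ and $\epsilon$-menus $U$ of flow $n$.*

*Proof.* Take the event on which Theorem 3 holds for all flows. Given $F$ and an $\epsilon$-menu $U$, let $F'(w)\in U$ be a replacement for $F(w)$. Then $R(T,F)\le\epsilon T+R(T,F')$, and $\pi_{F'}\ge\min_{v\in U}P_{0,n}(v)$. The gain from $F$ under the empirical distribution equals $R(T,F)/T$. □

For continuous rates $W_n=[0,\infty)$, use the following prior. Draw $i\in\mathbb Z$ and an integer $j\ge0$ independently, with probabilities proportional to $(1+|i|)^{-3}$ and $(1+j)^{-3}$. Then draw a uniform point of the grid
$$U_{i,j}=\{k2^{i-j}:k=0,\dots,2^j-1\}.$$
The entropy is at most $H(i)+H(j)+\mathbf E[j]\ln2$, which is finite.

**Corollary 2.** *Suppose there are unknown constants $V>0$, $\Lambda\ge0$ and $\alpha\in(0,1]$ such that, for every flow and every profile of the other flows,*

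$$u_n(w)\le u_n(V)\ \text{ for }w\ge V,\qquad u_n(w)-u_n(v)\le\sigma\Lambda\Big(\frac{w-v}{V}\Big)^{\alpha}\ \text{ for }0\le v\le w\le V.$$

*With the prior above, Theorem 4 holds with*

$$\epsilon_T=\sigma\cdot\tilde O\Big(T^{-1/2}+\Lambda^{\frac1{1+\alpha}}\,T^{-\frac{\alpha}{2+2\alpha}}\Big),$$

*where $\tilde O$ hides polylogarithmic factors in $T$, $1/\delta$, $1+\Lambda$ and $V+1/V$.*

*Proof.* Choose $i$ with $V<2^i\le2V$. Rounding $\min\{w,V\}$ down to the grid shows that $U_{i,j}$ is a $\sigma\Lambda2^{(1-j)\alpha}$-menu. Each of its points has prior mass $\Omega(2^{-j}(1+|i|)^{-3}(1+j)^{-3})$. Take the least $j\ge0$ with $2^j\ge(\Lambda\sqrt T)^{1/(1+\alpha)}$. □

The smoothness condition is one-sided, so the utility may collapse at the onset of congestion. For example, $u_n=w_n\mathbf 1[\sum_{n'}w_{n'}\le V]$ is a multi-flow analogue of the severe cost of [1]. It satisfies the conditions with $\sigma=V$ and $\alpha=\Lambda=1$. The flows therefore reach an $\tilde O(VT^{-1/4})$-correlated equilibrium without any advance bound on $V$.

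### E. Time and Space Complexity

With $\eta=\sqrt{\Gamma/T}$, we have $|A|\le\min\{C_n,\sqrt T/5\}$. TLUC stores $O(|A|^2)$ numbers. Each round solves one linear system of size $|A|$, and $|A|$ monotone scalar equations with $|A|$ terms each. Our analysis treats these computations as exact.

## VI. Conclusion

The bandit swap-regret guarantee of [2] does not need a bounded action set, a known horizon, or normalized utilities. Its cost can be charged to the actions that the competitor uses, and finite entropy of the prior is the exact condition for doing so at rate $\sqrt T$. Our upper and lower bounds differ by at most a factor of order $\pi_*^{-1/2}$, so they do not determine the optimal constant for very flat priors. The results are theoretical, and we have not evaluated TLUC on network traces.

## Appendix

We use Ville's inequality: a nonnegative supermartingale that starts at a value at most $x$ ever reaches $x/\delta$ with probability at most $\delta$.

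### A. Proof of Theorem 1

First suppose $\pi_F<5\eta$. Then $R(s,F)\le T\le5\eta T/\pi_F$. Every action that TLUC plays is in $A$ or equals $w_*$, so it has mass at least $\pi_F$. The second term of (6) is therefore at most $\eta T/\pi_F$, and (6) holds surely.

From now on, let $\pi_F\ge5\eta$. Then $A$ is nonempty, $F$ takes values in $A$, and $\eta\le1/5$. Sums over actions range over $A$, and sums over $t$ range over $1,\dots,s$. Put
$$\Theta=\sum_t\bar\tau^t=\eta\sum_t\mathbf E_t[1/\pi_{w^t}].$$
By (2) and (4),
$$\gamma^t_v=\sum_wp^t_w\eta_{w,v},\qquad \sum_v\gamma^t_v\le\bar\tau^t. \tag{9}$$

**Step 1: one row.** Fix $w,k\in A$, and define
$$\Phi^t=\frac{\ln(1/q^t_{w,k})}{\eta_{w,k}}+\sum_v\frac{q^t_{w,v}}{\eta_{w,v}}\ \ge0.$$
With $y_v=p^t_wg^t_v\ge0$, the update (5) gives $\Phi^t-\Phi^{t+1}=f(\mu^t_w)-y_k$, where
$$f(\mu)=\mu+\sum_v\frac{q^t_{w,v}}{\eta_{w,v}}\big(1-e^{-\eta_{w,v}(y_v-\mu)}\big).$$
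The function $f$ is concave, and $f'(\mu^t_w)=1-\sum_vq^{t+1}_{w,v}=0$. Using $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, we get
$$f(\mu^t_w)\ge f(0)\ge\sum_vq^t_{w,v}y_v-\frac12\sum_v\eta_{w,v}q^t_{w,v}y_v^2.$$
The initialization has $q^1_{w,k}\ge\pi_k^2$, also for $k=w_*$. By (3) and $h\ge1$,
$$\Phi^1\le\frac{\pi_w}{\eta}\Big(\frac{2h_k}{\rho_k}+\frac2{\pi_*}+2\Big)\le\frac{8h\pi_w}{\eta\pi_k}.$$
Telescoping gives
$$\sum_tp^t_w\Big(\sum_vq^t_{w,v}g^t_v-g^t_k\Big)\le\frac{8h\pi_w}{\eta\pi_k}+\frac12\sum_t\sum_v\eta_{w,v}q^t_{w,v}(p^t_wg^t_v)^2. \tag{10}$$

**Step 2: summing the rows.** Take $k=F(w)$ in (10) and sum over $w$. By stationarity, the flow's term in round $t$ is
$$\sum_vp^t_vg^t_v=\ell^t_{w^t}-\sum_v\gamma^t_v\hat\ell^t_v+5\bar\tau^t.$$
The competitor's term is at most $\sum_wp^t_w\hat\ell^t_{F(w)}+5\eta/\pi_F$.

Stationarity also gives $p^t_wq^t_{w,v}\le p^t_v$. Moreover $\frac12(g^t_v)^2\le(\hat\ell^t_v)^2+1$ and $p^t_v\hat\ell^t_v\le1$. By (9), the second-order terms of round $t$ therefore total at most
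$$\frac12\sum_v\gamma^t_vp^t_v(g^t_v)^2\le\sum_v\gamma^t_v\hat\ell^t_v+\bar\tau^t.$$
Consequently,
$$\sum_t\ell^t_{w^t}-\sum_t\sum_wp^t_w\hat\ell^t_{F(w)}+4\Theta\le\frac{8h}{\eta\pi_F}+\frac{5\eta T}{\pi_F}+2\sum_t\sum_v\gamma^t_v\hat\ell^t_v. \tag{11}$$

**Step 3: the estimator.** This step is a form of the argument in [16]. Let $0\le\alpha_v\le\gamma^t_v$ be fixed before the draw in round $t$, and put $x_v=\alpha_v\ell^t_v/p^t_v$. On the event $w^t=v$,
$$\sum_{v'}\alpha_{v'}\hat\ell^t_{v'}=\frac{\alpha_v\ell^t_v}{p^t_v+\gamma^t_v}\le\frac{x_v}{1+x_v}\le\ln(1+x_v).$$
Hence
$$\mathbf E_t\exp\Big(\sum_v\alpha_v\hat\ell^t_v\Big)\le1+\sum_v\alpha_v\ell^t_v. \tag{12}$$
Take $\alpha_v=\gamma^t_v$, and use (9) and Ville's inequality. With probability at least $1-\delta/2$, for all $s$,
$$\sum_t\sum_v\gamma^t_v\hat\ell^t_v\le\Theta+\ln(2/\delta). \tag{13}$$

**Step 4: all swap functions at once.** Define
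$$D^s_{w,v}=\sum_t\big(p^t_w\hat\ell^t_v-\mathbf 1[w^t=w]\ell^t_v-p^t_w\tau_w\big).$$
Fix $S\subseteq A$ and $\phi:S\to A$. We claim that $\exp\big(\sum_{w\in S}\eta_{w,\phi(w)}D^s_{w,\phi(w)}\big)$ is a supermartingale in $s$. The increment of its exponent in round $t$ is $X-X'-d$, where
$$X=\sum_{w\in S}\eta_{w,\phi(w)}p^t_w\hat\ell^t_{\phi(w)},\qquad X'=\sum_{w\in S}\eta_{w,\phi(w)}\mathbf 1[w^t=w]\ell^t_{\phi(w)},\qquad d=\sum_{w\in S}\eta_{w,\phi(w)}p^t_w\tau_w.$$
By (9), the coefficient of $\hat\ell^t_v$ in $X$ is at most $\gamma^t_v$. So (12) gives $\mathbf E_te^X\le1+\mathbf E_tX'$.

At most one term of $X'$ is nonzero, and $\eta_{w,v}\le\tau_w$. Hence $\mathbf E_t(X')^2\le d$, and $\mathbf E_te^{-X'}\le1-\mathbf E_tX'+d$.

Since $X,X'\ge0$, we have $(e^X-1)(1-e^{-X'})\ge0$, that is, $e^{X-X'}\le e^X+e^{-X'}-1$. Therefore $\mathbf E_te^{X-X'}\le1+d\le e^d$, which proves the claim.

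Now consider
$$\Psi^s=\prod_{w\in A}\Big(1+\sum_{v\in A}\pi_w\pi_v\,e^{\eta_{w,v}D^s_{w,v}}\Big).$$
Expanding the product writes $\Psi^s$ as a nonnegative combination of the supermartingales above. Also $\Psi^0\le\prod_w(1+\pi_w)\le e$. With probability at least $1-\delta/2$, we therefore have $\Psi^s\le2e/\delta$ for all $s$. On this event, every $F$ with values in $A$ satisfies
$$\sum_w\Big(\eta_{w,F(w)}D^s_{w,F(w)}-\ln\frac1{\pi_w\pi_{F(w)}}\Big)^+\le\ln\frac{2e}{\delta}.$$
By (3),
$$\frac{\ln(1/(\pi_w\pi_v))}{\eta_{w,v}}\le\frac{2\pi_w(h_w+h)}{\eta\pi_v},\qquad \frac1{\eta_{w,v}}\le\frac{2\pi_*}{\eta\pi_v}.$$
It follows that
$$\sum_t\sum_wp^t_w\hat\ell^t_{F(w)}-\sum_t\ell^t_{F(w^t)}-\Theta=\sum_wD^s_{w,F(w)}\le\frac{4h+2\pi_*\ln(2e/\delta)}{\eta\pi_F}. \tag{14}$$

**Step 5: conclusion.** Add (11) and (14), and apply (13). With probability at least $1-\delta$, for all $s\le T$ and all $F$ with $\pi_F\ge5\eta$,
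$$R(s,F)+\Theta\le\frac{12h+2\pi_*\ln(2e/\delta)}{\eta\pi_F}+\frac{5\eta T}{\pi_F}+2\ln\frac2\delta.$$
Since $\eta\pi_F\le\pi_*/5$, the last term is at most $0.4\,\pi_*\ln(2/\delta)/(\eta\pi_F)$. Finally, $2\ln(2e)+0.4\ln2<4\le4h$, so the terms with denominator $\eta\pi_F$ have total numerator at most $16\Gamma$. This proves (6). □

### B. Proof of Theorem 2

Suppose that (8) fails. For the indices $b$ in its sum, define
$$z_b=\tfrac14\ln(b/\delta),\qquad \kappa_b=\max\Big\{\frac{8000B_b}{T},\frac{z_b}{20B_1}\Big\},\qquad y_b=\frac{z_b}{\kappa_b}=\min\Big\{\frac{T\ln(b/\delta)}{32000B_b},\,20B_1\Big\}.$$
Because (8) fails, some finite partial sum of the $y_b$ is at least $20B_1$. Let $m$ be the least index with $\Sigma:=\sum_{b=2}^my_b\ge20B_1$. Then $\Sigma\le40B_1$.

The sequence $\kappa_b$ is nondecreasing, and we check that $\kappa_m\le1$. It suffices to show $z_m\le20B_1$. If $m=2$, then $z_2\le\ln(1/\delta)\le B_1$. If $m>2$, then $y_{m-1}<20B_1$, so $\kappa_{m-1}=8000B_{m-1}/T\le1/2$. Hence $z_m\le2z_{m-1}\le y_{m-1}<20B_1$. In particular, $y_b\ge z_b\ge1$ for $2\le b\le m$.

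**The adversary.** Actions outside $\{2,\dots,m\}$ always pay $1/2$. Each $b\in\{2,\dots,m\}$ is independently *good* or *bad*, with odds $e^{-z_b}$ of being good. Given the types, draw independent bits $\xi^1_b,\dots,\xi^T_b$. Their mean is $e^{\kappa_b}/(1+e^{\kappa_b})$ if $b$ is good, and $1/(1+e^{\kappa_b})$ if $b$ is bad.

Action $b$ pays $\xi^t_b$ in round $t$ until it is *retired*, and pays $1/2$ afterwards. Let $Y_b$ be the number of ones minus the number of zeros that the flow has received from $b$. The action is retired as soon as $Y_b\ge y_b$. This defines an adaptive adversary, and the flow's total utility is $T/2+\frac12\sum_bY_b$.

The *transcript* consists of the flow's random seed, actions and observations. Its likelihood factorizes over $b$. Each observed one multiplies the likelihood ratio of good to bad by $e^{\kappa_b}$, and each observed zero multiplies it by $e^{-\kappa_b}$. Given the transcript, the types are therefore independent, and $b$ has odds $e^{-z_b+\kappa_bY_b}$ of being good.

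**Few actions are retired.** If $b$ is bad, $e^{\kappa_bY_b}$ is a martingale that starts at one. By Ville's inequality, $b$ is then retired with probability at most $e^{-z_b}$. So $b$ is retired with overall probability at most $2e^{-z_b}\le2\delta^{1/4}\le0.02$.

Call $y_b$ the weight of $b$. By Markov's inequality, the retired actions have total weight at most $\Sigma/10$ with probability at least $0.8$. By the guarantee against action 1, we have $\sum_bY_b\ge-2B_1\ge-\Sigma/10$ with probability at least $1-\delta$. Let $\mathcal E$ be the event that both hold. It is determined by the transcript, and $\Pr(\mathcal E)\ge3/4$.

**Many actions are undecided.** Call $b$ *open* if $|Y_b|<y_b$ at the end. An open action was never retired. Let $r\Sigma$ and $o\Sigma$ be the total weights of the retired and the open actions. A retired action has $Y_b<y_b+1\le2y_b$, and an action that is neither retired nor open has $Y_b\le-y_b$. On $\mathcal E$, this gives
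$$-0.1\le2r+o-(1-r-o),\qquad r\le0.1,$$
and so $o\ge0.3$. Equivalently,
$$\sum_{b=2}^m\frac{z_b}{\kappa_b}\big(\mathbf 1[b\text{ open}]-0.3\big)\ge0.$$
Since $1/\kappa_b$ is positive and nonincreasing, summation by parts gives an index $j\in\{2,\dots,m\}$ with
$$\sum_{b\le j,\ b\text{ open}}z_b\ \ge\ 0.3\sum_{b=2}^jz_b\ \ge\ 0.15\,j\,z_j.$$
The last inequality uses $j!\ge j^{j/2}$ and $j-1\ge j/2$. Thus at least $0.15j$ actions $b\le j$ are open.

Each of them has posterior odds at least $e^{-2z_j}=\sqrt{\delta/j}$, so these odds sum to at least $0.15\sqrt{2\delta}\ge0.2\sqrt\delta$. By conditional independence, the probability that none of them is good is at most $1/(1+0.2\sqrt\delta)$. Hence some open action is good with overall probability at least $\frac34\cdot\frac{\sqrt\delta}{6}=\frac{\sqrt\delta}{8}$.

**A good open action violates its budget.** For $\kappa_b\le1$, the bits of a good action have mean $\frac12+\frac12\tanh(\kappa_b/2)\ge\frac12+\frac{\kappa_b}5$. Multiplying the two lower bounds in the definition of $\kappa_b$ gives $T\kappa_b^2\ge400z_b$. By Hoeffding's inequality,
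$$\Pr\Big(b\text{ is good and }\sum_{t=1}^T\xi^t_b<\frac T2+\frac{T\kappa_b}{10}\Big)\le e^{-T\kappa_b^2/50}\le(\delta/b)^2.$$
These probabilities sum to at most $\delta$. The flow's total utility is always at most $T/2+\Sigma$. With probability at least $\sqrt\delta/8-\delta>\delta$, some $b$ therefore satisfies
$$R(T,F_b)\ge\frac{T\kappa_b}{10}-\Sigma\ge800B_b-40B_1>B_b.$$
This contradicts the assumed guarantee. □

### C. Proof of Theorem 3

By increasing $\sigma$ by a factor of at most two, we may assume that it is an integer power of two. Fix an epoch $k$. We show that, with probability at least $1-\delta_k$, the regret on every prefix of the epoch is $O(\sigma\sqrt{\Gamma_kT_k}/\pi_F)$ for all $F$.

If $\pi_F<5\eta$, this follows from the trivial bound $\sigma T_k$. Otherwise, $F$ takes values in $A$ and $\eta=\sqrt{\Gamma_k/T_k}\le1/5$. A probe contributes at most $\sigma$ to the regret. Any other round contributes at most
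$$\big[\min\{u^t(F(w^t)),G\}-\min\{u^t(w^t),G\}\big]+\big(u^t(F(w^t))-G\big)^+, \tag{15}$$
where $G$ has its value at the start of the round.

**Probes.** By a Chernoff bound, there are at most $2\eta T_k+\ln(4/\delta_k)=O(\sqrt{\Gamma_kT_k})$ probes, except with probability $\delta_k/4$.

**The bracket in (15).** It vanishes when $G=0$. Every other value of $G$ has the form $\sigma2^{-i}$ with $i\ge0$, and is used by at most one run of TLUC in the epoch. Whether a round belongs to that run is decided before TLUC draws its action, so Theorem 1 applies to the run and to all its prefixes. Apply it with failure probability $\delta_k2^{-i-3}$. Except with probability $\delta_k/4$, the brackets total at most
$$\sum_{i\ge0}\frac{\sigma2^{-i}}{\pi_F}\Big(\frac{16(\Gamma_k+i+3)}{\eta}+6\eta T_k\Big)=O\Big(\frac{\sigma\sqrt{\Gamma_kT_k}}{\pi_F}\Big).$$

**The last term in (15).** For $i\ge0$ and $v\in A$, call a round *$(i,v)$-hidden* if $G<\sigma2^{-i}$ and some action $v'$ with $\pi_{v'}\ge\pi_v$ has $u^t(v')>\sigma2^{-i-1}$. In such a round, a probe plays $v'$ with conditional probability $\eta\rho_{v'}\ge\eta\rho_v$. If it does, then $G\ge\sigma2^{-i}$ afterwards, and no later round of the epoch is $(i,v)$-hidden.

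Except with probability $\pi_v\delta_k2^{-i-3}$, the number of $(i,v)$-hidden rounds is therefore at most
$$1+\frac{\ln\big(2^{i+3}/(\pi_v\delta_k)\big)}{\eta\rho_v}=O\Big(\frac{\Gamma_k+i}{\eta\pi_v}\Big),$$
where we used (3). These failure probabilities sum to at most $\delta_k/4$.

Given $F$, choose $v\in A$ with $\pi_v=\pi_F$. If $u^t(F(w^t))>G$, let $i$ be such that $u^t(F(w^t))\in(\sigma2^{-i-1},\sigma2^{-i}]$. The round is then $(i,v)$-hidden, and the last term of (15) is at most $\sigma2^{-i}$. Summing over $i$ bounds the total by $O(\sigma\Gamma_k/(\eta\pi_F))=O(\sigma\sqrt{\Gamma_kT_k}/\pi_F)$.

This proves the claim for epoch $k$. We have $\sum_k\delta_k\le\delta$, and every epoch begun by round $T$ has $2^k\le T$ and $\Gamma_k=O(h+\ln(\ln(eT)/\delta))$. Summing the geometric series over these epochs proves the theorem. □
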